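# The Exact Order of the Noise Term in Low-Dimensional Polyak–Łojasiewicz Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing an $L$-smooth, $\mu$-Polyak–Łojasiewicz (PL) function on $\mathbb R^d$, with $d$ fixed, from unbiased stochastic gradients whose noise has $\alpha$-th moment at most $\sigma^\alpha$, $1<\alpha\le2$. Put $\kappa=L/\mu$, $p=\alpha/(\alpha-1)$ and $Q_\epsilon=(\sigma^2/(\mu\epsilon))^{p/2}$. For $d\le p+1$, Ou and Wang showed that the noise term of the oracle complexity is $Q_\epsilon$ up to logarithms. We prove that, in this range, the logarithms can be removed if and only if $d<p$. For $\kappa\ge16$, constant confidence and all sufficiently small $\epsilon$, the minimax complexity is $\Theta(Q_\epsilon)$ if $d<p$, $\Theta(Q_\epsilon\log\log\kappa)$ if $d=p$, and $\Theta(Q_\epsilon\log\kappa)$ if $p<d<p+1$. In dimension three with finite variance it is $\Theta(Q_\epsilon\log^2\kappa/\log\log\kappa)$. In the isolated cases $d=p+1\ge4$, our bounds differ by a factor $\log^{p-2}\kappa$.

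## 1 Introduction

The PL inequality $\|\nabla f\|^2\ge2\mu(f-f^\star)$ gives gradient descent a linear rate without convexity (Polyak, 1963). With noisy gradients, however, PL functions are harder than strongly convex ones. Estimating one gradient to the relevant accuracy $\sqrt{\mu\epsilon}$ takes order $Q_\epsilon$ samples. Minimizing a PL function in high dimension takes $\kappa$ times as many (Ou and Wang, 2026; see also Masiha et al., 2026, for finite variance).

Low dimension removes most of this penalty. Ou and Wang (2026) reconstruct function values on cutting surfaces and trap the gradient flow between them. For $d\le p+1$ their noise term is $Q_\epsilon$ times logarithmic factors. With finite variance, these factors grow as $\log^4\kappa$ in the plane and $\log^7\kappa$ in dimension three. Their lower bound of order $Q_\epsilon$ comes from two quadratics.

This leaves a qualitative point undecided. If the logarithms are artifacts, then nonconvexity has no statistical cost in low dimension, however large $L$ is. If they are real, proving so requires a nonconvex obstruction that fits in two or three dimensions. We therefore ask:

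> *In which dimensions is minimizing a PL function as cheap as estimating one gradient, and how does the extra cost grow with $\kappa$ once it appears?*

### 1.1 Our Contributions

Write $\ell=\log\kappa$. All results concern fixed $d\le p+1$, $\kappa\ge16$, and success probability $3/4$.

- **Lower bounds that grow with $\kappa$.** Suppose $Q_\epsilon\ge1$ and $\epsilon$ is at most a small constant times the initial-gap bound. Every randomized algorithm needs $\Omega(Q_\epsilon\log\ell)$ calls if $d=p$, $\Omega(Q_\epsilon\ell)$ if $p<d<p+1$, and $\Omega(Q_\epsilon\ell^2/\log\ell)$ if $d=p+1$ (Theorem 3.1). Thus there is a transition at $d=p$, one dimension below the threshold of Ou and Wang.

- **Matching upper bounds.** For $d<p+1$, and for $d=3$ with $\alpha=2$, we attain the optimal noise term up to a constant factor (Theorem 4.2). For small $\epsilon$, this determines the complexity for every $\alpha$ in dimensions one, two and three.

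- **Surface minimization without a union bound.** At $d=p+1$ the upper bound uses a new adaptive search. It finds a near-minimizer on a $p$-dimensional cube without estimating the function uniformly (Proposition 4.1).

| Regime | Upper bound of Ou and Wang | This paper |
|---|---|---|
| $d=1$ | $\ell\log\ell$ | $\Theta(1)$ |
| $2\le d<p$ | $\ell^{p+2}$ | $\Theta(1)$ |
| $d=p$ (e.g. $d=2,\ \alpha=2$) | $\ell^{p+2}$ | $\Theta(\log\ell)$ |
| $p<d<p+1$ | $\ell^{p+2}$ | $\Theta(\ell)$ |
| $d=3,\ \alpha=2$ | $\ell^{7}$ | $\Theta(\ell^2/\log\ell)$ |
| $d=p+1\ge4$ | $\ell^{2p+3}$ | $\Omega(\ell^2/\log\ell)$ and $O(\ell^p/\log\ell)$ |

*Table 1. The factor multiplying $Q_\epsilon$. The previous lower bound is $\Omega(1)$ in every row. The middle column omits factors that grow as $\epsilon\to0$; the last column has none.*

**Comparison with Ou and Wang (2026).** We use their function class and oracle model unchanged. Our improvement concerns the noise term. The noise-free additive term in our upper bound is larger than theirs, and we do not treat $d>p+1$.

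### 1.2 Related Work

**Fixed-dimensional nonconvex optimization.** Hidden descent paths and trapping appear in Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). Zhou, Liu and Suzuki (2026) and Ou, Paudice and Wang (2026) connect hidden regions by channels. They show that gradient descent has the optimal exponent for finding stationary points from dimensions seven and six, respectively. These results use exact oracles. Our channels are hidden by noise, and they have the logarithmic profile familiar from the borderline Sobolev inequality (Moser, 1971).

**Stochastic lower bounds.** Our oracle is a state-dependent form of the Bernoulli thinning of Arjevani et al. (2023). The count of revealed nested locations adapts Lemma D.5 of Ou and Wang (2026).

**Search under noise.** Random sampling before local search is due to Aldous (1983). Ou, Paudice and Wang (2026) follow it by exploring a component of low cells, as we do. We also use noisy search with backtracking (Feige et al., 1994), elimination with summable tolerances (Even-Dar et al., 2006), and the truncation argument of Catoni (2012).

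**PL geometry.** Connectedness of minimizer sets and sublevel sets is studied by Boumal et al. (2026) and Thoma et al. (2026). We include the short gradient-flow argument that we need.

## 2 Preliminaries

**Notation.** Norms are Euclidean and logarithms are natural. Positive constants $c,C$, including those in $O,\Omega,\Theta$, depend only on $d$ and $\alpha$. We write
$$p=\frac{\alpha}{\alpha-1}\ge2,\qquad Q_\epsilon=\Big(\frac{\sigma^2}{\mu\epsilon}\Big)^{p/2},\qquad A_\epsilon=\log\frac{\Delta_0}{\epsilon},\qquad \ell=\log\kappa .$$
We assume $\kappa=L/\mu\ge16$, so that $\log\ell\ge1$.

**Problem setup.** The class $\mathcal F_d(L,\mu,\Delta_0)$ consists of the functions $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f^\star=\inf f>-\infty$ such that $f(0)-f^\star\le\Delta_0$ and $\|\nabla f\|^2\ge2\mu(f-f^\star)$ everywhere.

**Oracle model.** A call at $x_t$ returns a vector $G_t$. Conditionally on the entire past and on $x_t$,
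$$\mathbb E\,G_t=\nabla f(x_t),\qquad \mathbb E\|G_t-\nabla f(x_t)\|^\alpha\le\sigma^\alpha .$$
Function values are not available.

**Performance criterion.** Let $\mathsf T_\epsilon$ be the least $T$ for which some randomized algorithm, making at most $T$ calls, returns $\widehat x$ with $\mathbb P(f(\widehat x)-f^\star>\epsilon)\le1/4$ for every $f$ in the class and every admissible oracle.

We use one earlier result (Ou and Wang, 2026, Theorem D.2). For fixed $d$, $\kappa\ge6$ and $\epsilon\le c\Delta_0$,
$$\mathsf T_\epsilon\ge c\,(A_\epsilon+Q_\epsilon).\tag{1}$$

For $d<p+1$, define
$$\Psi^-=\Psi^+=\begin{cases}1,&d<p,\\ \log\ell,&d=p,\\ \ell,&p<d<p+1.\end{cases}$$
For $d=p+1$, put $\Psi^-=\ell^2/\log\ell$ and $\Psi^+=\ell^p/\log\ell$.

## 3 Lower Bound in Fixed Dimension

**Theorem 3.1.** *Fix $1<\alpha\le2$ and $d\le p+1$. There are $c,c_0>0$ such that, whenever $\kappa\ge16$, $0<\epsilon\le c_0\Delta_0$ and $Q_\epsilon\ge1$,*
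$$\mathsf T_\epsilon\ge c\,\Psi^-Q_\epsilon .$$

**Hard Instance: Idea.** Measure cost in units of $Q_\epsilon$. Our oracle reveals a gradient $g$ with probability proportional to $\|g\|^p$. A randomly placed feature is therefore hard to detect when its energy $\int\|\nabla f\|^p$ is small.

Start with a cone whose apex is moved by nested random shifts, each of which costs one unit to learn. Put a narrow well of unit depth at the apex. If $d>p$, the well can have energy $\kappa^{-c}$, so order $\ell$ shifts must be learned before a direct search for it pays off. If $d=p$, its energy is $\ell^{1-p}$, and order $\log\ell$ shifts must be learned.

When $d=p+1$, a whole channel can have energy $O(1/\ell)$ (Lemma A.2). We run such a channel from the apex to a new cone, smaller by a factor of order $\ell^2$. Locating the apex and detecting the channel directly both cost $\Omega(\ell)$. The smoothness budget allows order $\ell/\log\ell$ repetitions. Appendix A contains the proof.

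## 4 Upper Bound in Fixed Dimension

### 4.1 Minimization on a Cube

The following subroutine does not use the PL inequality.

**Proposition 4.1.** *Let $H\subset\mathbb R^d$ be a closed $k$-dimensional cube of side $s$, with $1\le k\le p$. Let $f$ be continuously differentiable with $\|\nabla f\|\le\Gamma$ on $H$. For $\tau>0$ and $0<\delta\le1/2$, put $\bar\sigma=\sigma+\Gamma$ and $M=\lceil\log_2(2+8\sqrt k\,\Gamma s/\tau)\rceil$. There is an algorithm that, with probability at least $1-\delta$, returns $y\in H$ with $f(y)\le\min_Hf+\tau$. It makes at most*
$$C\Lambda_k\Big(1+\frac{\bar\sigma s}{\tau}\Big)^p\log\frac1\delta$$
*calls, where $\Lambda_k=1$ for $k<p$ and $\Lambda_k=M^{p-1}$ for $k=p$.*

### 4.2 Convergence Result

**Theorem 4.2.** *Fix $1<\alpha\le2$ and $d\le p+1$. For $\kappa\ge16$, $\sigma\ge0$ and $0<\epsilon\le\Delta_0/2$,*
$$\mathsf T_\epsilon\le C\,\Psi^+\big(Q_\epsilon+\kappa^pA_\epsilon^2\big).$$

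**Upper Bound: Idea.** The search in Proposition 4.1 repeatedly places a token on the dyadic cell that currently looks best. Wherever tokens become dense, it buys more reliable estimates. Unreliable regions have small volume, so they absorb few tokens before being re-estimated. A random token is therefore likely to be a near-minimizer.

Sublevel sets of a PL function are connected, so minima on the boundaries of cubes indicate where a minimizer lies. For $d<p+1$, unit cost shrinks the search region by a constant factor. For $d=p+1$, a boundary search costs $\ell^{p-1}$, and random sampling lets three such searches shrink the region by a power of $\ell$ (Lemma B.4). Backtracking allows every step to run at constant confidence. Appendix B contains the proof.

Combining the two theorems gives the exact order.

**Corollary 4.3.** *Suppose $d<p+1$, or $d=3$ and $\alpha=2$. If $\kappa\ge16$, $\epsilon\le c_0\Delta_0$ with $c_0$ small enough, and $Q_\epsilon\ge\kappa^pA_\epsilon^2$, then $\mathsf T_\epsilon=\Theta(\Psi^-Q_\epsilon)$. In particular, under these conditions with $\alpha=2$,*
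$$\mathsf T_\epsilon\asymp\frac{\sigma^2}{\mu\epsilon}\times\begin{cases}1,&d=1,\\ \log\log\kappa,&d=2,\\ \log^2\kappa/\log\log\kappa,&d=3.\end{cases}$$

For fixed $L,\mu,\Delta_0$ and $\sigma>0$, the conditions on $\epsilon$ hold for all sufficiently small $\epsilon$.

## 5 Conclusion and Future Directions

Within the range $d\le p+1$, PL minimization at high accuracy costs a constant number of gradient estimates exactly when $d<p$. Dimension three shows all four behaviors. The extra factor is constant for $\alpha<3/2$, $\log\log\kappa$ at $\alpha=3/2$, $\log\kappa$ for $3/2<\alpha<2$, and $\log^2\kappa/\log\log\kappa$ at $\alpha=2$.

We have not determined the power of $\log\kappa$ when $d=p+1\ge4$. The sharp dependence on the confidence level, and the best additive term compatible with the optimal noise term, also remain to be found.

## References

- D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.
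- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- N. Boumal, C. Criscitiello, Q. Rebjock. Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.
- S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.
- S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.
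- J. Moser. A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.*, 1971.
- W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2026.
- W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990, 2026.
- B. Polyak. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*, 1963.
- V. Thoma, Z. Shen, N. He. On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045, 2026.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

---

# APPENDIX

Notation introduced in an appendix is local to it.

## A Proofs for Section 3

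Assume $p\le d\le p+1$. Let $m$ be an integer larger than a suitable constant, and let $B(x,r)$ be the closed Euclidean ball.

### A.1 Parameters, the logarithmic profile, and nested shifts

Set $\lambda=m^{-2}$ and $\gamma=1/12$. The construction has $I$ rounds, each with $n$ shifts, where
$$n=\begin{cases}\lfloor \log m/(2d\log12)\rfloor,&d=p,\\ m,&d>p,\end{cases}\qquad I=\begin{cases}1,&d<p+1,\\ \lceil m/\log m\rceil,&d=p+1.\end{cases}$$
Round $i$ has scale $r_i=(\lambda/10)^{i-1}\ge e^{-3m}$. Choose $\eta=e^{-C_1m}$, with the constant $C_1$ so large that
$$\eta\le\lambda\gamma^n,\qquad\text{and}\qquad r_I^{-p}\eta^{d-p}\le\gamma^{nd}\ \text{ if }d>p.\tag{2}$$
Put $\zeta=\eta\lambda e^{-m}/4$. Define the rounded cone by $h(y)=\|y\|$ for $\|y\|\ge\zeta$, and $h(y)=\|y\|^2/(2\zeta)+\zeta/2$ otherwise.

Let $\chi$ equal $1$ on $(-\infty,\frac12]$, equal $0$ on $[1,\infty)$, and equal $1-3(2z-1)^2+2(2z-1)^3$ in between. Then $|\chi'|\le3$. Define
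$$\phi(s)=\chi\Big(1+\frac{\log(s/\lambda)}{2m}\Big),\qquad \phi(0)=1.$$
This function is nonincreasing and has the following properties.

- **(P1)** $\phi=1$ on $[0,\lambda e^{-m}]$, $\phi=0$ on $[\lambda,\infty)$, and $|\phi'(s)|\le2/(ms)$. Hence $\int|\phi'(s)|^ps^{p-1}\,ds\le Cm^{1-p}\le C/m$.
- **(P2)** If $s\ge2\lambda/3$, then $\phi(s)\le1/m$. If $\phi(s)\ge1/2$, then $s\le\lambda e^{-m/2}$.
- **(P3)** If $s\le2\lambda/3$ and $\phi(s)\le1/2$, then $|\phi'(s)|\ge1$.

For (P3), put $v=\log(\lambda/s)/m\le1/2$. Then $|\phi'(s)|=6v(1-v)/(ms)\ge3\log(3/2)/(m^2\lambda)>1$.

Let $\omega_1,\dots,\omega_n$ be independent and uniform in $B(0,1/6)$. Put $o_0=0$, $o_j=o_{j-1}+\gamma^{j-1}\omega_j$, $V_j=B(o_j,\gamma^j)$, and
$$\Phi(x)=x-\sum_{j=1}^n\chi\Big(\frac{\|x-o_{j-1}\|}{\gamma^{j-1}}\Big)\gamma^{j-1}\omega_j .$$

**Lemma A.1.**

1. *$\Phi$ is a bijection, $\|D\Phi-\mathrm{Id}\|\le1/2$, and $D\Phi$ is $e^{Cm}$-Lipschitz. Also $\Phi(x)=x$ outside $V_0$, and $\Phi(x)=x-o_n$ on $V_n$.*
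2. *Outside $V_j$, the map $\Phi$ depends only on $\omega_1,\dots,\omega_j$.*
3. *Given $\omega_1,\dots,\omega_{j-1}$, the center $o_j$ has density at most $C\gamma^{-jd}$, and any fixed point lies in $V_j$ with probability at most $1/2$.*

*Proof.* The $j$-th summand vanishes outside $V_{j-1}$ and is constant on $B(o_{j-1},\gamma^{j-1}/2)\supset V_j$. So the derivatives of the summands have disjoint supports. Each has norm at most $3/6$ and Lipschitz constant at most $C\gamma^{-n}$. Bijectivity follows from the contraction principle. This proves the first two parts. The center $o_j$ is conditionally uniform in a ball of radius $2\gamma^j$, which gives the third. ∎

### A.2 The channel and the well

**Lemma A.2 (Channel).** *Let $d=p+1$. For each $a$ with $2\le\|a\|\le3$ there is a function $u_a$, continuously differentiable away from $a$, with these properties.*

1. *$u_a(y)=\|y\|$ for $\|y\|\ge9/2$, and $u_a(y)=\|y-a\|-20$ on $B(a,\lambda/2)$. On $B(0,5)$, $|u_a|\le20$.*
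2. *Outside $B(a,\lambda/4)$, $\|\nabla u_a\|\ge c$ and $\nabla u_a$ is locally $e^{Cm}$-Lipschitz.*
3. *$\int_{B(0,r)}\|\nabla u_a\|^p\le Cr^d$ for $r=4\eta$ and for $r=5$.*
4. *If $a$ is uniform in the shell $2\le\|a\|\le3$ and $\|y\|\ge4\eta$, then*
$$\mathbb E\Big[(1+\|\nabla u_a(y)\|^p)\,\mathbf 1\{\nabla u_a(y)\ne y/\|y\|\}\Big]\le C/m .$$

*Proof.* *Step 1: construction.* Put $\theta=a/\|a\|$. Write $y=(t-\eta)\theta+\rho e$, where $\rho\ge0$ and $e\perp\theta$ is a unit vector. The point $a$ has $t=t_a:=\|a\|+\eta$. Define the depth
$$D(t)=4\big(1-\chi(2t/\eta)\big)\,\chi(t-3)\int_0^t\chi\Big(\frac12+\frac{2(z-t_a)}{\lambda}\Big)dz .$$
It vanishes outside $[\eta/4,4]$ and equals $4t$ on $[\eta/2,t_a]$. It is nondecreasing for $t\le t_a$ and nonincreasing for $t\ge t_a+\lambda/4$. Moreover $|D'|\le C$, $0\le D(t)\le4t$ for $t\ge0$, and $D(t)\ge t$ on $[\eta/2,t_a+\lambda]$.

With $s=\rho/t$ and $\beta=\chi(\|y-a\|/\lambda)$, set
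$$u(y)=h(y)-D(t)\phi(s),\qquad u_a=(1-\beta)u+\beta\,(\|y-a\|-20),$$
where $D(t)\phi(s)=0$ for $t\le\eta/4$. The set $K=\{\eta/4\le t\le4,\ s\le\lambda\}$ contains $B(0,\zeta)$ and $B(a,\lambda)$, and $u_a(y)=\|y\|$ off $K$. This gives part 1. All length scales in the formulas are at least $e^{-Cm}$, which gives the Lipschitz bound in part 2.

*Step 2: the gradient of $u$.* On $K$, let $\xi=\theta+se$, a direction along which $s$ is constant. Then
$$\partial_eu=\langle\nabla h,e\rangle+\frac{D(t)}t|\phi'(s)|,\qquad \partial_\xi u=\langle\nabla h,\xi\rangle-D'(t)\phi(s).\tag{3}$$
Both terms of $\partial_eu$ are nonnegative, and $|\partial_\xi u|\le C$. Consider five cases in $K$.

- (a) $s\ge2\lambda/3$. Here $\|y\|\ge\lambda\eta/6\ge\zeta$, so $\nabla h$ is a unit vector in the span of $\theta$ and $e$. Either $\partial_eu\ge\langle\nabla h,e\rangle\ge1/2$, or (P2) gives $|\partial_\xi u|\ge\sqrt3/2-\lambda-C/m\ge1/2$.
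- (b) $t\le\eta/2$. Here $\nabla h$ is within $C\lambda$ of $-\theta$ and $D'\ge0$, so $\partial_\xi u\le-1/2$.
- (c) $t\ge t_a+\lambda/4$. Here $\nabla h$ is within $C\lambda$ of $\theta$ and $D'\le0$, so $\partial_\xi u\ge1/2$.
- (d) $\eta/2\le t\le t_a+\lambda$, $s\le2\lambda/3$ and $\phi(s)\le1/2$. Then $\partial_eu\ge1$ by (P3).
- (e) $\eta/2\le t\le t_a$ and $\phi(s)\ge1/2$. Then $\partial_\xi u\le\|\xi\|-2\le-1/2$.

The remaining points have $t_a<t<t_a+\lambda/4$ and $\phi(s)>1/2$. By (P2) they lie in $B(a,\lambda/2)$. Hence $\|\nabla u_a\|\ge c$ outside $B(a,\lambda)$.

*Step 3: the annulus $\lambda/2\le\|y-a\|\le\lambda$.* Here $s\le2\lambda/3$. Put $w=(y-a)/\|y-a\|$. Since $u\ge-16$ and $\chi'\le0$,
$$\nabla u_a=(1-\beta)\nabla u+bw\qquad\text{with }\beta\le b\le C/\lambda .$$

Suppose $\phi(s)\le1/2$. By (d) and (3), $\partial_eu\ge1$ and $\|\nabla u\|\le C\partial_eu$. Since $\langle w,e\rangle\ge0$, we have $\|\nabla u_a\|\ge(1-\beta)\partial_eu\ge1-\beta$. It follows that
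$$\beta\le b\le\|\nabla u_a\|+(1-\beta)\|\nabla u\|\le C\|\nabla u_a\|.$$
Together these bounds give $\|\nabla u_a\|\ge c$.

Suppose $\phi(s)>1/2$. Then $\rho\le4\lambda e^{-m/2}$, so $|t-t_a|\ge\lambda/4$ and $w$ is close to $\pm\theta$. By (c) or (e), both $\partial_\xi u$ and $\langle w,\xi\rangle$ have the sign of $t-t_a$ and modulus at least $1/2$. Hence $|\partial_\xi u_a|\ge1/2$. This proves part 2.

*Step 4: energy.* By (3) and Step 3,
$$\|\nabla u_a\|\le C\big(1+|\phi'(s)|\mathbf 1_K+\lambda^{-1}\mathbf 1_{B(a,\lambda)}\big).\tag{4}$$
Since $d-2=p-1$, cylindrical coordinates and (P1) give $\int_{K\cap\{t\le t_0\}}|\phi'(s)|^p\,dy\le Ct_0^d/m$. The last term of (4) contributes at most $C\lambda^{d-p}$ and vanishes on $B(0,4\eta)$. This proves part 3.

For part 4, the event in question forces $y\in K$. Then $\|y\|\ge4\eta$ implies $\|y\|/2\le t\le2\|y\|$. So $s$ is within a factor $2$ of $S=\rho/\|y\|$, the sine of the angle between $y$ and $\theta$. On $[0,1/2]$, the density of $S$ is at most $CS^{d-2}=CS^{p-1}$. By (4) and (P1), the expectation is at most
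$$C\lambda^p+C\int_{\lambda e^{-m}/2}^{2\lambda}(mS)^{-p}S^{p-1}\,dS+C\lambda^{d-p}\le C/m.\qquad∎$$

For every $d\in[p,p+1]$, the last round uses the well
$$u_*(y)=h(y)-r_I^{-1}\phi(\|y\|/\eta).$$
It equals $\|y\|$ for $\|y\|\ge\eta$, is quadratic on $B(0,\zeta)$, and has radial derivative at least $1$ outside $B(0,\zeta)$. By (P1) and $d\ge p$,
$$\int_{B(0,\eta)}(1+\|\nabla u_*\|^p)\le C\eta^d+\frac{Cr_I^{-p}\eta^{d-p}}m\le\frac{C\gamma^{nd}}n.\tag{5}$$
The last inequality follows from (2). For $d=p$ it also uses $r_I=1$ and $\gamma^{-nd}\le\sqrt m$.

### A.3 Assembly and the global PL inequality

Take independent copies $\Phi_1,\dots,\Phi_I$ of $\Phi$, and independent uniform points $a_1,\dots,a_{I-1}$ of the shell. Put $z_1=0$, $z_{i+1}=z_i+r_ia_i$, and $B_i=B(z_i,5r_i)$. Thus $B_{i+1}=z_i+r_iB(a_i,\lambda/2)$.

Start from $f_0(x)=\|x\|+\frac12(\|x\|-5)_+^2$. Inductively, $f_{i-1}(x)=v_i+\|x-z_i\|$ on $B_i$ for a constant $v_i$. For $x\in B_i$, put $y=\Phi_i((x-z_i)/r_i)$ and define
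$$g_i(x)=v_i+r_i\|y\|,\qquad f_i(x)=\begin{cases}v_i+r_iu_{a_i}(y),&i<I,\\ v_i+r_iu_*(y),&i=I.\end{cases}$$
Outside $B_i$, both functions equal $f_{i-1}$. The hard function is $f=f_I$. Let $W$ be the ball in $B_I$ on which $\|y\|\le\eta$. At the cone tips of the auxiliary functions, we set the gradient to zero.

**Lemma A.3.** *Every realization $f$ is $e^{Cm}$-smooth and $\mu_0$-PL, for a constant $\mu_0>0$. Moreover $f(0)-f^\star\le C$, and $f-f^\star\ge1$ outside $W$.*

*Proof.* Each replacement leaves $f_{i-1}$ unchanged near $\partial B_i$ and removes its cone tip. Smoothness follows from Lemmas A.1 and A.2, the formula for $u_*$, and $r_I\ge e^{-3m}$. Since $\sum_ir_i\le2$ and the well has depth one, $|f|\le C$ on $B_1$.

Let $W_0\subset W$ be the ball on which $\|y\|\le\zeta$. The chain rule gives $\|\nabla f\|\ge c$ outside $W_0$. As $f$ is coercive, the center of $W_0$ is its minimizer. On $W_0$ we have $f-f^\star=\frac12r_I\zeta\|\nabla f\|^2$. On $B_1\setminus W_0$, the gap is bounded above and the gradient norm is bounded below. Outside $B_1$, $\|\nabla f\|=\|x\|-4$ and $f-f^\star\le C(\|x\|-4)^2$. So the PL inequality holds in all three regions.

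Finally, $f$ has no critical point outside $W$. Its infimum there is therefore attained on $\partial W$, where $f-f^\star\ge1$. ∎

### A.4 The oracle and the information bound

In this subsection $\sigma$ is the noise level of the normalized problem. For $g\ne0$ let $q(g)=\min\{1,(2\|g\|/\sigma)^p\}$, and set
$$\mathsf O(g,U)=\frac{g}{q(g)}\mathbf 1\{U\le q(g)\},\qquad \mathsf O(0,U)=0.$$
The *answer of a function $F$* at $x$ is $\mathsf O(\nabla F(x),U)$, with a fresh uniform seed $U\in[0,1]$. It is unbiased, and it is exact if $q=1$. If $q<1$, its centered $\alpha$-th moment is at most $2\|g\|^\alpha q^{1-\alpha}=2^{1-\alpha}\sigma^\alpha$. So the oracle is admissible. With a shared seed,
$$\mathbb P\big(\mathsf O(g,U)\ne\mathsf O(g',U)\big)\le(2/\sigma)^p\big(\|g\|^p+\|g'\|^p\big)\mathbf 1\{g\ne g'\}.\tag{6}$$

Let $\mathcal H_i$ be generated by all parameters of the rounds before $i$ and the first $n-1$ shifts of round $i$.

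**Lemma A.4.** *Fix $x$ and condition on $\mathcal H_i$. With a shared seed:*

1. *the answers of $g_i$ and $f_i$ at $x$ differ with probability at most $C/(n\sigma^p)$;*
2. *the answers of $f_i$ and $f$ at $x$ differ with probability at most $C/(In\sigma^p)$;*
3. *$x\in W$ with probability at most $C\lambda^d$.*

*Proof.* For part 1 we may assume $x\in B_i$, where $\|\nabla g_i\|\le3/2$. Put $x'=(x-z_i)/r_i$ and $y=\Phi_i(x')$. If $\|y\|<4\eta\le\gamma^n$, then $y=x'-o_n$. So, by Lemma A.1, the law of $y$ has density at most $C\gamma^{-nd}$ on that ball.

If $i=I$, part 1 follows from (5) and (6). If $i<I$, split the expectation of (6) according to $\|y\|$. By Lemma A.2(3), the event $\|y\|<4\eta$ contributes at most $C\sigma^{-p}\gamma^{-nd}\eta^d\le C\sigma^{-p}\lambda^d$. Since $a_i$ is independent of $y$, Lemma A.2(4) bounds the other contribution by $C\sigma^{-p}/m$.

Part 2 is trivial for $i=I$. For $i<I$, the functions differ only on $B_{i+1}$, where $\|\nabla f_i\|\le1$. On that ball, $\nabla f$ is a function of $x-z_{i+1}$ and of later parameters only. The center $z_{i+1}$ has conditional density at most $Cr_i^{-d}$. By Lemma A.1(1), Lemma A.2(3) and (5),
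$$\int_{B_{i+1}}(1+\|\nabla f\|^p)\le C\sum_{j>i}r_j^d\le C\lambda^dr_i^d .$$
Now apply (6) and $\lambda^d\le1/(In)$.

Part 3 follows from the same two density bounds, using $W\subset B_{i+1}$ if $i<I$, and (2) if $i=I$. ∎

**Proposition A.5.** *If $m$ and $n\sigma^p$ exceed a suitable constant, then every algorithm making $T\le cIn\sigma^p$ calls outputs a point outside $W$ with probability at least $1/2$. The probability includes the choice of $f$.*

*Proof.* Fix the algorithm's internal randomness. Treat its output as query $T+1$, repeated from then on. Let $T_0=\lfloor c_1n\sigma^p\rfloor$, with $c_1$ a small constant. Call a query *lucky* if its seed is at most $q_0=(3/\sigma)^p$. An unlucky query at a gradient of norm at most $3/2$ returns zero. Below, $V_j$ denotes the nested balls of the current round, placed inside $B_i$.

*Step 1: an idealized run.* We run the algorithm in phases $i=1,\dots,I$. Phase $i$ has its own independent seeds and gives the answers of $f_i$. It ends after $T_0$ queries, or immediately after a query for which

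- (a) the answers of $f_i$ and $g_i$ differ, or
- (b) the query is lucky and lies in $V_{n-1}$.

The state at the start of phase $i$ depends only on earlier rounds and earlier seeds.

*Step 2: a shadow run.* Let $\tilde g_i$ be $g_i$ with its last shift set to zero. From the state at the start of phase $i$, run the algorithm for $T_0$ queries with the answers of $\tilde g_i$ and the seeds of phase $i$. The answers of $g_i$ and $\tilde g_i$ can differ only under (b). So the queries of phase $i$ form an initial segment of the shadow queries.

Each shadow query is determined by $\mathcal H_i$ and earlier seeds, so Lemma A.4 applies to it. By a union bound, (a) occurs in phase $i$ with probability at most $Cc_1$. Likewise, some answer in phase $i$ differs from that of $f$ with probability at most $Cc_1/I$.

*Step 3: event (b).* Reveal $\omega_1,\dots,\omega_{n-1}$ gradually during the shadow run. At a lucky query, reveal the next shift if one remains. Keep revealing as long as the query lies in the ball $V_j$ of the last revealed shift. By Lemma A.1(2), no answer depends on an unrevealed shift. By Lemma A.1(3), a lucky query reveals at most two shifts in conditional expectation. The expected total is thus at most $2q_0T_0\le Cc_1n$. Event (b) forces all $n-1$ shifts to be revealed, so it has probability at most $Cc_1$.

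*Step 4: conclusion.* Each phase is shorter than $T_0$ with probability at most $Cc_1$. By Markov's inequality, the phases together contain at least $IT_0/2\ge T+1$ queries, except with probability $Cc_1$.

The seeds, in the order used, are independent uniforms independent of $f$. Feed them to the real run on $f$. By Step 2, the two runs agree throughout all phases except with probability $Cc_1$.

If query $T+1$ falls in phase $i$, it is a shadow query whose index is known at the start of that phase. By Lemma A.4(3), the probability that it falls in some phase and lies in $W$ is at most $CI\lambda^d$. Take $c_1$ small and $m$ large. ∎

### A.5 Completion of the lower bound

*Proof of Theorem 3.1.* If $d<p$, or if $\kappa$ is below any given constant, use (1). Otherwise take $m=\lfloor c\ell\rfloor$, with $c$ so small that the ratio $e^{Cm}/\mu_0$ from Lemma A.3 is at most $\kappa$. Define
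$$F(x)=2\epsilon f(bx),\qquad 2\epsilon b^2\mu_0=\mu .$$
Then $F\in\mathcal F_d(L,\mu,\Delta_0)$ for $\epsilon\le c_0\Delta_0$, and $F(x)-F^\star\ge2\epsilon$ whenever $bx\notin W$.

Gradients scale by $2\epsilon b$, so the normalized noise level has $p$-th power $(\mu_0/2)^{p/2}Q_\epsilon$. Since $Q_\epsilon\ge1$ and $n\to\infty$ with $\kappa$, Proposition A.5 applies. By averaging, every algorithm with at most $cInQ_\epsilon$ calls fails with probability at least $1/2$ on some fixed realization. Finally, $In\ge c\Psi^-$. ∎

## B Proofs for Section 4

Every guarantee below holds conditionally on the history before the procedure starts. Every bound on the number of calls is deterministic.

### B.1 Clipped sums

Let $\operatorname{clip}_b$ be the projection of $\mathbb R$ onto $[-b,b]$.

**Lemma B.1.** *Let $Y_1,\dots,Y_N$ be observed one at a time in an adaptively chosen order, possibly with other observations in between. Suppose that, given the history just before it is drawn, $Y_j$ has mean $y_j$ and $\mathbb E|Y_j|^\alpha\le v_j$, where $y_j,v_j$ are deterministic and $\sum v_j\le V$. For $z>0$ and $b=(V/z)^{1/\alpha}$,*
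$$\mathbb P\Big(\Big|\sum_j\operatorname{clip}_b(Y_j)-\sum_jy_j\Big|>2V^{1/\alpha}z^{1/p}\Big)\le2e^{-z}.$$

*Proof.* For every real $u$, $\exp(\operatorname{clip}_1u)\le1+u+|u|^\alpha$. Conditioning successively in the order of observation gives
$$\mathbb E\exp\Big(\pm b^{-1}\sum_j\big(\operatorname{clip}_b(Y_j)-y_j\big)\Big)\le e^{V/b^\alpha}=e^z.$$
Apply Markov's inequality at $e^{2z}$, and note that $bz=V^{1/\alpha}z^{1/p}$. ∎

### B.2 Minimization on a cube

*Proof of Proposition 4.1.* Rescale so that $H=[0,1]^k$ and $\tau=1$, and project the answers onto the directions of $H$. They then satisfy $\mathbb E\|G\|^\alpha\le S^\alpha$, where $S=\bar\sigma s/\tau$.

Consider the dyadic cells of levels $0,\dots,M$, and call those of level $M$ *leaves*. On a leaf, $f$ oscillates by at most $1/8$. Write $f_R$ for the average of $f$ on a cell $R$, and $|R|$ for its volume.

*Step 1: kernels.* Let $R$ have level $j$, let $R'$ be a child, and let $v$ be their common corner. For $R_t=v+t(R-v)$, the derivative of $f_{R_t}$ in $t$ is the average of $\langle\nabla f(x),(x-v)/t\rangle$ over $R_t$. Integrating over $t\in[1/2,1]$ gives
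$$f_{R'}-f_R=\int\langle\nabla f,K_{R,R'}\rangle,\qquad \|K_{R,R'}\|\le C2^{j(k-1)}\mathbf 1_R .$$
Summing along the chain of ancestors defines $K_{R,R'}$ for any nested pair. Put $E_{R,R'}=\int\|K_{R,R'}\|^\alpha$. We will use the identities $(k-1)\alpha-k=(\alpha-1)(k-p)$ and $(\alpha-1)(p-1)=1$.

We single out certain intervals of levels, called *links*. Each has a tolerance $\varepsilon$ and a weight $\pi$.

- If $k<p$, the links are the intervals $[j,j+1]$, with $\varepsilon=\pi=(j+1)^{-2}$. A pair of cells spanning such a link has $E^{p-1}\le C2^{j(k-p)}$.
- If $k=p$, the links are the dyadic integer intervals contained in $[0,M]$. A link of length $uM$ has $\varepsilon=u^{1/(2p)}$ and $\pi=u^2$. Since $k\ge2$, the kernel is at most $C2^{j(k-1)}$ at points whose smallest containing cell in the chain has level $j$. Each level contributes at most $C$ to $E$, so $E\le CuM$.

In both cases the weights sum to at most $C$. Every interval of levels is a concatenation of links of total tolerance at most $C$; for $k=p$, use at most two links of each length. Moreover, every pair spanning a link satisfies
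$$E^{p-1}\varepsilon^{-p}\log(2/\pi)\le C\Lambda_k.\tag{7}$$

*Step 2: estimates of increasing reliability.* For each *tier* $i=1,\dots,kM$, put
$$N_i=C_2\Lambda_kS^p\,i^{2p+1}\log(1/\delta),\qquad n_i=\lceil N_i2^{-kM}\rceil .$$
The tier-$i$ sample of a leaf consists of $n_i$ calls at fresh uniform points $X$ of that leaf. The algorithm draws it only when needed. For the analysis, draw all remaining samples after the algorithm stops.

For a pair $R\supset R'$ spanning a link, apply Lemma B.1 to the variables $2^{-kM}n_i^{-1}\langle G,K_{R,R'}(X)\rangle$ from the tier-$i$ samples in $R$. Their means sum to $f_{R'}-f_R$, and we may take $V=S^\alpha N_i^{1-\alpha}E_{R,R'}$. Take $z=\log(C_38^i/(\pi\delta))$, with $C_3$ at least twice the total weight. Except with probability $2e^{-z}$, the $p$-th power of the error is at most $(2S)^pE^{p-1}z/N_i$. By (7), the error is then at most $c\varepsilon/i^2$, where $c$ can be made arbitrarily small by increasing $C_2$.

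Concatenating links gives an estimate $D_i(R,R')$ of $f_{R'}-f_R$ for every nested pair. It uses only tier-$i$ samples inside $R$. Call a cell $R'$ *$i$-faulty* if $D_i(R,R')$ has error above $1/(8i^2)$ for some ancestor $R$. Let $U_i$ be the union of the $i$-faulty cells. A union bound over the links along a single path gives, for each leaf $Z$,
$$\mathbb P(Z\subset U_i)\le\delta8^{-i},\qquad\text{and hence}\qquad \mathbb E|U_i|\le\delta8^{-i}.\tag{8}$$

*Step 3: the algorithm.* We place tokens of mass $2^{-kM}$ on leaves. The *density* of a cell is the mass in it divided by its volume. Its current *tier* is the least $i\ge1$ such that it and all its ancestors have density at most $2^i$. Give each parent–child edge the tier of the child.

Tiers are nondecreasing along the path from the root to a leaf $Z$. So the path splits into segments of constant tier, with at most one segment per tier. Let $\widehat f(Z)$ be the sum of $D_i(\text{top cell},\text{bottom cell})$ over these segments, where $i$ is the tier of the segment. It estimates $f_Z-f_H$.

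> **Algorithm 1 (Token Search).** Repeat $2^{kM}$ times: compute $\widehat f$ for all leaves under the current tiers, drawing any missing samples, and add a token to a leaf that minimizes it. Return the center of the leaf of a uniformly random token.

*Step 4: cost.* The total mass never exceeds $1$. For $i\ge2$, the top cell of a tier-$i$ segment has tier below $i$ and a child of tier $i$. That child has density above $2^{i-1}$, so the top cell has density above $2^{i-1-k}$. Densities only increase. Hence all cells in which tier-$i$ samples are ever needed cover volume at most $2^{k+1-i}$; this is trivially true for $i=1$ as well. Since $2^{kM}\le C(1+S)^k$, the number of calls is at most
$$\sum_i2^{k+1-i}\big(N_i+2^{kM}\big)\le C\Lambda_k(1+S)^p\log(1/\delta).$$

*Step 5: correctness.* Call a token *$i$-faulty* if, when it is placed, its path has a tier-$i$ segment whose bottom cell is $i$-faulty. Let $R$ be a maximal $i$-faulty cell. When an $i$-faulty token is placed in $R$, that bottom cell lies in $R$ and has tier $i$. So $R$ has density at most $2^i$ just before the placement. The $i$-faulty tokens in $R$ therefore have mass at most $2^i|R|+2^{-kM}\le2^{i+1}|R|$. By (8), the selected token is faulty for some $i$ with probability at most $\sum_i2^{i+1}\delta8^{-i}\le2\delta/3$.

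Fix a leaf $Z^\star$ containing a minimizer of $f$ on $H$. Except with probability $\delta/7$, it lies in no $U_i$. In that case $\widehat f(Z^\star)$ always has error at most $\sum_i1/(8i^2)<1/4$. The leaf $Z$ of a nonfaulty token satisfied the same error bound when it was chosen. Hence $f_Z\le f_{Z^\star}+1/2$, and the center of $Z$ has value at most $\min_Hf+3/4$. ∎

### B.3 PL geometry and comparisons

Until the final paragraph of the paper, normalize $\mu=1$, $L=\kappa$, $f^\star=0$ and $f(0)\le1$. The algorithms use only differences of values. Our goal is a point with $f\le1/2$. Call a point *good* if $f\le3/8$ there. Write $\square(w,r)=w+[-r,r]^d$.

**Lemma B.2.** *There is a minimizer $x^\star$ with $\|x^\star\|\le\sqrt2$, and all sublevel sets of $f$ are connected. Suppose that $y$ is not good, that a closed cube $R$ contains exactly one of $y$ and $x^\star$, and that $\operatorname{dist}(y,\partial R)\ge t$ with $0<t\le2$. Then*
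$$\min_{\partial R}f\le f(y)-t/16.\tag{9}$$

*Proof.* Along the gradient flow $x(s)$, the PL inequality gives $f(x(s))\le e^{-2s}f(x(0))$. It also gives $\frac d{ds}\sqrt{2f}\le-\|\dot x\|$ while $f>0$. So the length remaining after time $s$ is at most $e^{-s}\sqrt{2f(x(0))}$. The flow from $0$ gives $x^\star$.

The flow maps converge locally uniformly to a continuous map from $\mathbb R^d$ onto the minimizer set, which is therefore connected. Each point of a sublevel set is joined to the minimizer set by its trajectory. So sublevel sets are connected.

Since $\|\nabla f\|\ge1/2$ while $f\ge1/8$, the flow from $y$ reaches the value $f(y)-t/16$ within length $t/8$, before meeting $\partial R$. The sublevel set at that value thus contains a point in $R$ and a point outside $R$. It must meet $\partial R$. ∎

All queries will lie in $\Omega=[-20,20]^d$, where $\|\nabla f\|\le\Gamma:=22\sqrt d\,\kappa$. Put $\bar\sigma=\sigma+\Gamma$.

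**Lemma B.3.** *Let $0<\delta\le1/2$. Each of the following tasks can be done with failure probability at most $\delta$.*

1. *For $x,y\in\Omega$, estimate $f(y)-f(x)$ within $\tau$, using $\lceil(2\bar\sigma\|y-x\|/\tau)^p\log(2/\delta)\rceil$ calls.*
2. *Among $n$ points of $\Omega$, select one whose value is within $1/8$ of the least, using $Cn\bar\sigma^p\log(1/\delta)$ calls.*

*Proof.* For part 1, query $N$ uniform points of the segment. Apply Lemma B.1 to $\langle G,y-x\rangle/N$, with $V=N^{1-\alpha}(\bar\sigma\|y-x\|)^\alpha$.

For part 2, run a knockout tournament whose $j$-th round uses part 1 with accuracy $1/(16j^2)$ and failure probability $\delta2^{-j}$. If the match involving the current best point is accurate, the best surviving value rises by at most $1/(16j^2)$. These increments sum to less than $1/8$. Round $j$ has at most $n2^{1-j}$ matches, which gives the cost. ∎

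### B.4 One localization step

Assume $p\le d\le p+1$. Put $\Lambda=1$ if $d<p+1$, and $\Lambda=\ell^{p-1}$ if $d=p+1$.

To *search* the boundary of a cube of side $s$ to accuracy $\tau$, apply Proposition 4.1 to its $2d$ faces with accuracy $\tau/2$. Then compare the results to accuracy $\tau/4$ by Lemma B.3(1). This finds a boundary point within $\tau$ of the boundary minimum. If $s/\tau\le C$, then $M\le C\ell$, and the cost at failure probability $\delta$ is at most
$$C\Lambda(1+\bar\sigma s/\tau)^p\log(1/\delta).\tag{10}$$

Let $\theta=\frac14\Lambda^{-1/(5p)}$, $n=\lceil\theta^{-5}\rceil$ and $N=\lceil n^{d/2}\rceil$. Given $w$ and $r\le2$ with $\square(w,3r)\subset\Omega$, put $h=\theta r$ and $\tau=h/320$. Divide $\square(w,2r)$ into $n^d$ closed cells of side $b=4r/n\le h/2$.

The *score* of a point $x$ is an estimate of $f(x)-f(w)$ within $\tau$. To *probe* a cell is to search its boundary to accuracy $\tau$ and score the point found.

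> **Algorithm 2 (Zoom$(w,r)$).**
>
> 1. Search $\partial\square(w,r)$ and $\partial\square(w,2r)$ to accuracy $r/128$, obtaining $x$ and $x'$. Record $x'$. Estimate $f(x')-f(x)$ within $r/128$, and **reject** if the estimate is below $r/32$.
> 2. Score $x$ and probe $N$ independent uniformly random cells. Record the point $u$ with the lowest score.
> 3. Search $\partial\square(u,h)$ to accuracy $\tau$, obtaining $v$, and score it. If $\operatorname{score}(v)>\operatorname{score}(u)-15\tau$, **return** $u$.
> 4. Probe a cell containing $v$, rejecting if there is none. Whenever a probe in this step scores at most $\operatorname{score}(v)+3\tau$, *expand* its cell by probing all touching cells not yet probed in this step. Stop after at most $7\cdot3^dN$ probes. Record and **return** the lowest-scoring point found in this step.

Give each probe failure probability $c/N$, and every other search or estimate failure probability $c$, for a small constant $c$.

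**Lemma B.4.** *Zoom makes at most $C\Lambda\bar\sigma^p$ calls. With probability at least $1-1/200$, the call is **correct** in the following sense. Either a recorded point is good, or both of these hold:*

- *it rejects only if $x^\star\notin\square(w,r)$;*
- *any returned point $y$ satisfies $x^\star\in\square(y,\theta r)$.*

*Proof.* For a cell $R$, let $m(R)=\min_{\partial R}f$. Step 2 misses the $6N$ cells with the smallest $m(R)$ with probability at most $(1-6N/n^d)^N\le e^{-6}$. Assume that it does not miss them, and that all searches and estimates are accurate. This event has probability at least $1-1/200$. Assume also that no recorded point is good.

If $x^\star\in\square(w,r)$, then (9) with $y=x'$ gives $f(x)\le f(x')-r/16+r/128$, so step 1 accepts. Conversely, acceptance implies $\min_{\partial\square(w,2r)}f\ge f(x)+r/64$. By connectedness,
$$\{f\le f(x)\}\subset\square(w,2r).\tag{11}$$

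After step 2, $f(u)\le f(x)+2\tau$, and $f(u)\le m(R)+3\tau$ for every sampled cell. Hence fewer than $6N$ cells have $m(R)<f(u)-3\tau$.

If $x^\star\notin\square(u,h)$, then (9) gives $f(v)\le f(u)-19\tau$, and step 3 does not return. So a return in step 3 is correct.

If step 4 is reached, then $f(v)\le f(u)-13\tau<f(x)$. An expanded cell has $m(R)\le f(v)+5\tau<f(u)-3\tau$, so the limit on probes is not reached. The set $S=\{f\le f(v)\}$ is connected, contains $v$ and $x^\star$, and lies in $\square(w,2r)$ by (11).

If $S$ lies in the interior of one cell, that cell is probed first. Otherwise $S$ meets the boundary of every cell that it meets, so each such cell is expanded once it is probed. These cells form a connected family. In either case, a cell $R^\star$ containing $x^\star$ is probed.

The returned point thus has $f(y)\le m(R^\star)+3\tau$. If $\operatorname{dist}(y,R^\star)\ge h/2$, then (9) would give $m(R^\star)\le f(y)-10\tau$, a contradiction. Since $b\le h/2$, we conclude that $x^\star\in\square(y,h)$.

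It remains to count calls. By (10), the three searches in steps 1 and 3 cost $C\Lambda\bar\sigma^p$. For the probes, $b/\tau\le C\theta^4$, and $\bar\sigma\theta^4\ge c$ because $\bar\sigma\ge\kappa$. Also $N\le C\theta^{-15p/4}$, because $d\le p+1\le3p/2$. So all probes, scores and estimates cost at most
$$CN\log N\,\big(\Lambda\theta^{4p}+\theta^{-p}\big)\bar\sigma^p\le C\theta^{p/4}\log(1/\theta)\,\big(\Lambda+\theta^{-5p}\big)\bar\sigma^p\le C\Lambda\bar\sigma^p.\qquad∎$$

### B.5 Backtracking and completion of the upper bound

*Proof of Theorem 4.2.* We first produce, at cost $C\Psi^+\bar\sigma^p$, a list of at most $C\Psi^+$ points that contains a good point with probability at least $1/2$. If $d<p$, apply Proposition 4.1 to $\square(0,2)$ with $\tau=3/8$.

Let $d\ge p$, and put $r_j=2\theta^j$. Maintain a stack $(w_0,\dots,w_j)$, starting from $w_0=0$. For an integer $J\ge1$ chosen below, repeat the following $4J$ times. Call Zoom$(w_j,r_j)$ on the top entry, and push the returned point. On rejection, pop the top entry unless it is the root. Since $w_{j+1}\in\square(w_j,2r_j)$ and $\theta\le1/4$, all queries stay in $\Omega$.

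Call an entry *valid* if $x^\star\in\square(w_j,r_j)$. The root is valid. The number $E$ of incorrect calls has mean at most $J/50$, so $E<J/4$ with probability at least $0.92$.

Suppose that $E<J/4$ and that no recorded point is good. Consider the number of valid nonroot entries minus the number of invalid ones. A correct call pushes a valid entry or pops an invalid one, so it raises this quantity by one. An incorrect call lowers it by at most one. The final depth is therefore at least $4J-2E\ge2J$. At most $E$ entries are invalid, since only incorrect calls push them.

Choose $j$ uniformly from $\{J+1,\dots,2J\}$ and set $w=w_j$, using the top entry if the stack is too short. With probability at least $0.92\cdot\frac34>\frac23$, either a recorded point is good or $x^\star\in\square(w,r_J)$. We finish in one of two ways.

- If $d>p$, take the least $J$ with $\kappa d\,r_J^2/2\le3/8$, and record $w$. By smoothness, $w$ is good whenever $x^\star\in\square(w,r_J)$. Here $J\le C\ell/\log(1/\theta)$, so $J\Lambda\le C\Psi^+$.
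- If $d=p$, take $J=\lceil\log\ell\rceil$, so that $r_J\le2/\ell$. Apply Proposition 4.1 to $\square(w,r_J)$ with $\tau=3/8$ and $\delta=1/6$, and record the result. This last search costs $C\ell^{p-1}(1+\bar\sigma/\ell)^p\le C\bar\sigma^p$.

The recorded points form the required list.

Now let $0<\delta\le1/2$. Produce $\lceil\log_2(2/\delta)\rceil$ such lists, and apply Lemma B.3(2) to their union with failure probability $\delta/2$. With probability at least $1-\delta$, the selected point has $f\le1/2$. The cost is at most
$$C\Psi^+\bar\sigma^p\log^2(1/\delta).\tag{12}$$

Finally, undo the normalization. Run stages $j=\lceil\log_2(\Delta_0/\epsilon)\rceil,\dots,1$. Stage $j$ starts from a point $x_j$ with gap at most $\Delta_j=2^j\epsilon$. It applies the procedure above to
$$x\mapsto \Delta_j^{-1}\Big(f\big(x_j+\sqrt{\Delta_j/\mu}\;x\big)-f^\star\Big)$$
with $\delta_j=1/(8j^2)$, which halves the gap bound. The failure probabilities sum to less than $1/4$. In stage $j$ we have $\bar\sigma^p\le C(2^{-jp/2}Q_\epsilon+\kappa^p)$. Summing (12) over the stages gives $C\Psi^+(Q_\epsilon+\kappa^pA_\epsilon^2)$. ∎
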